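# A Complete Game for Certifying Edit-Based Rationales from Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Rationale extractors are trained on document labels and then judged against annotations they never saw. We determine how much agreement with such annotations the labels can guarantee. We define the annotation of a document as the words that would change if it were rewritten into a rival class. We assume that the unseen rewrites are distributed like that class and obey any declared edit limits. The text distribution and the number of classes are arbitrary.

We give a three-player game whose payoff bounds precision, F1, or any other agreement score from below, and we prove that the game is *complete*. If any distribution-free procedure certifies a level of agreement from $m$ documents per class, then some strategy in the game certifies the same level from $O(m)$ documents. If the procedure is a small circuit, a strategy reaching almost that level can be learned with polynomially many documents and calls to a binary classification oracle. We also obtain a guarantee for the original class-wise adversarial game on dependent, multi-class text, and two settings in which labels provably substitute for annotations.

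## 1 Introduction

Selective rationalization explains a label by displaying a few words of the input [14]. Its main attraction is that no word-level supervision is needed. Its main difficulty is that nothing in the training objective ensures that the right words are chosen. A generator can pass the label to a predictor through irrelevant words [10, 22], and training can lock onto a poor selection [23].

Chang, Zhang, Yu and Jaakkola [4] introduced Class-wise Adversarial Rationalization (CAR), in which a second generator tries to imitate the rationales of one class using documents of another. Their analysis assumes two classes, independent words and word-by-word selection, and it concerns mutual information. Their experiments measure something else, namely agreement with human annotations on real text. This leaves a basic question. *On arbitrary text, how much agreement can be guaranteed from labels alone, and is an adversarial game the best way to obtain it?*

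We answer this question for edit-based annotations: the words a person would change to give the document a different label, as in counterfactual data collection [12]. We never observe these rewrites. We assume that, as a population, they are distributed like the rival class. Our game, *Class-wise Adversarial Rewriting* (CARE), has the same three kinds of players as CAR. Its counterfactual generator rewrites the document itself, trying to pass for the rival class while leaving the rationale intact.

The main result, theorem 2, is that CARE is complete. On every instance, whatever level a distribution-free method can certify, a CARE strategy can certify with a constant-factor overhead in samples. If the method is a small circuit, one boosting algorithm matches it up to $\varepsilon$ with polynomial overhead, given an empirical risk minimizer for circuits. The algorithm needs only the method's size and sample count.

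We then show what CAR itself certifies: the probability that its rationale contains an edited word, with no independence assumption and any number of classes. CAR is not complete, however. Finally, CARE reaches the optimal guarantee for an overlap score in polynomial time on mixing text, for fixed accuracy and mixing distance. Under two explicit editing models it comes close to an extractor trained on annotations.

## 2 Related Work

There are two lines of theoretical work on rationales. The first studies information about the label, including how to detect information hidden in the selection [10, 16]. The closest result is due to Wäldchen *et al.* [20], who removed the independence assumption of [4]. They bound the probability of the label given a selected feature. Their bound on the full distribution involves a quantity, the asymmetric feature correlation, that they assume to be small and cannot verify. We bound a different target, agreement with annotations, and no such quantity appears. The second line is causal. Plyler *et al.* [15] train on generated counterfactual documents. Zhang *et al.* [24] bound probabilities of causation for interventions on the selection, under an ignorability assumption. None of these works shows that its guarantee is the best obtainable.

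Our setting is also one of partial identification, since we see two marginals and not their coupling [17, 21]. Ji, Lei and Spector [11] use Kantorovich duality to obtain bounds that remain valid under a wrong outcome model, and are asymptotically sharp under an accurate one. Our theorem 1 is this duality combined with the minimax theorem, and is an instance of weak transport duality [7]. To our knowledge, the finite-sample comparison with all valid procedures in theorem 2 is new. It needs no estimate of the text distribution. Its proof draws on tests between convex hypotheses [6, 13], testing by betting [9], and the construction of indistinguishable distributions by boosting [5, 18, 19].

## 3 Certified Class-wise Rationalization

All sets are finite and logarithms are natural. We write $\mathbb E_P f$ for the mean of $f$ under $P$, and $\mathrm{TV}$ for total variation distance.

### 3.1 Problem Formulation

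A document $x\in\mathcal X$ is a set of tokens, which may be words or (position, word) pairs. Fix a class with text distribution $P$ and a rival with distribution $Q$. The rival can be another class or the mixture of all other classes. The user specifies three objects.

- A nonempty set $\mathcal Z(x)$ of admissible rationales $z\subseteq x$. It can impose sparsity and continuity.
- A nonempty set $\mathcal E(x)\subseteq\mathcal X$ of admissible rewrites. It may be all of $\mathcal X$, or it may express prior knowledge, such as a limit of $K$ edits.
- A score $r(z,x,y)$ comparing $z$ with the annotation $x\setminus y$ given by the rewrite $y$.

Examples of scores are precision, F1, exact match, the *hit* score $\mathbb 1[z\not\subseteq y]$, and the penalized overlap

$$r(z,x,y)=\tfrac1n\big(|z\setminus y|-\lambda_1|z|-\lambda_2\,\mathrm{seg}(z)\big),\qquad \lambda_1,\lambda_2\in[0,1]. \tag{1}$$

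Here $n$ bounds the document length and $\mathrm{seg}(z)$ counts the contiguous segments of $z$.

A *world* $\pi$ is any law of a pair $(X,X')$ with $X'\in\mathcal E(X)$. It is *consistent* if its marginals are $P$ and $Q$. We write $\Pi$ for the set of consistent worlds. **Our standing assumption is that the true world belongs to $\Pi$.** The data are independent, unpaired samples from the two marginals.

A generator $g$ maps $x$ to a distribution on $\mathcal Z(x)$, and $r(g,x,y)$ denotes its mean score. Define

$$S(g,\pi)=\mathbb E_\pi\, r(g,X,X'),\qquad S^*(\pi)=\max_g S(g,\pi),\qquad V=\max_g\min_{\pi\in\Pi}S(g,\pi).$$

Thus $S^*(\pi)$ is what unlimited annotations can achieve, and $V$ is what unlimited labels can guarantee.

Graded labels give both pros and cons. The pros of a four-star review are its rationale against two stars, and its cons are its rationale against five. A fixed deterministic extractor can be audited by letting $\mathcal Z(x)$ contain only its output.

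### 3.2 The CARE Framework

**Generators:** The factual generator $g$ selects a rationale from $X\sim P$. The counterfactual generator chooses a rewrite $\tilde X\in\mathcal E(X)$. It knows $X$ and $g$, but does not see the random choice made by $g$.

**Discriminator:** The discriminator $d:\mathcal X\to\mathbb R$ reads whole documents. It tries to score real rival documents above rewrites.

The factual generator and the discriminator maximize $\mathbb E[r(g,X,\tilde X)-d(\tilde X)]+\mathbb E_Qd$, and the counterfactual generator minimizes it. Against a best response, the payoff is

$$C(g,d)=\mathbb E_P\,\phi_{g,d}+\mathbb E_Q\,d,\qquad \phi_{g,d}(x)=\min_{y\in\mathcal E(x)}\big[r(g,x,y)-d(y)\big]. \tag{2}$$

Both expectations can be estimated without annotations.

### 3.3 Why Does It Work?

Suppose word $i$ occurs with probability $p_i$ under $P$ and $q_i$ under $Q$. Allow all rationales and rewrites, and use the score (1) with $\lambda_2=0$. Let

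$$L=\{i:p_i-q_i>\lambda_1p_i\},\qquad g(x)=x\cap L,\qquad d(y)=-|y\cap L|/n.$$

The counterfactual generator pays $1/n$ for every selected word. If it removes the word, it pays through the score. If it keeps the word, it pays through the discriminator. Hence

$$C(g,d)\ge\tfrac1n\sum_i(p_i-q_i-\lambda_1p_i)_+ .$$

If the words are independent, no generator can guarantee more. One consistent world edits each word independently and removes a present word $i$ with probability $(1-q_i/p_i)_+$. In that world, $S^*$ equals the right-hand side. So the game selects the words most indicative of the class, in agreement with the picture in [4].

### 3.4 Soundness and Completeness

**Theorem 1.** *For every $g$, $d$ and $\pi\in\Pi$, we have $S(g,\pi)\ge C(g,d)$. The function $C$ is jointly concave, and*

$$\max_{g,d}C(g,d)=V=\min_{\pi\in\Pi}S^*(\pi).$$

In the minimizing world, no learner can exceed $V$. This alone says little about finite data. The space $\mathcal X$ is exponentially large, and a discriminator attaining $V$ may have enormous range and complexity. Some other method, such as an entropy estimate or a parser, might certify more from a realistic sample. The next theorem rules this out.

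A *certifier* reads $m$ documents from each marginal and outputs a generator $\hat g$ and a number $B$. It is *sound* if $\Pr[B>S(\hat g,\pi)]\le1/3$ in every world $\pi$, whatever its marginals. It *reaches* $b$ at $(P,Q)$ if $\Pr[B>b]\ge2/3$ on samples from $P$ and $Q$. A certifier may be designed specifically for this pair of distributions.

**Theorem 2 (Completeness).** *Suppose some sound certifier reaches $b$ at $(P,Q)$ with $m$ documents per class. Let $\varepsilon,\delta\in(0,1)$.*

**(1)** *There are $g$, $d$ and $\kappa>0$, depending on $P$, $Q$ and $b$, such that*

$$W(x,y)=1+\kappa\big(\phi_{g,d}(x)+d(y)-b\big)$$

*is positive for all $x,y$ and has the following property. Draw $M\ge1728\,m\log(1/\delta)$ independent documents $X_i$ and $X_i'$ from each marginal, and declare "$S(g,\pi)>b$" if $\prod_{i\le M}W(X_i,X'_i)\ge1/\delta$. In every world, a false declaration has probability at most $\delta$. At $(P,Q)$, the declaration is made with probability at least $1-\delta$.*

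**(2)** *Suppose also that $r\in[0,1]$, and that the event $B>b$ is decided by a randomized Boolean circuit with $s$ gates of fan-in two, where $s$ is at least the bit length of a document. Run the algorithm of section 4 with $\Lambda=3m$, using circuits of size $s$ and their complements as tests. With probability at least $1-\delta$, it returns $\bar g$ and $\hat b$ with*

$$\min_{\pi\in\Pi}S(\bar g,\pi)\ \ge\ \hat b\ >\ b-\varepsilon .$$

*With $\Gamma=\max\{2,\max_x|\mathcal E(x)|\}$, it makes $T=O(m^2\varepsilon^{-2}\log\Gamma)$ calls to an empirical risk minimizer. It uses $O\big(Tm^2\varepsilon^{-2}(s\log s+\log(T/\delta))\big)$ documents.*

Part (1) says that restricting attention to certificates of the form (2) loses nothing in the level and only a constant factor in samples. Part (2) says that small certifiers give small discriminators, and that these can be learned. All proofs are in the appendix.

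### 3.5 Degeneration in the Original Game

We now return to CAR with hard constraints. Let $\mathcal Z$ be a family of token sets containing $\emptyset$, and let $\mathcal Z(x)=\{z\in\mathcal Z:z\subseteq x\}$. Let $\nu$ and $\nu'$ be the laws of the rationales that CAR's two generators select from $P$ and from $Q$. Its discriminator $D:\mathcal Z\to[0,1]$ sees only the rationale.

For a class of prior probability $\rho\in(0,1)$, the discriminator and counterfactual generator of [4] are *mutual best responses* when two conditions hold. First, $D=\rho\nu/(\rho\nu+(1-\rho)\nu')$ wherever the denominator is positive. Second, the counterfactual generator always selects a rationale maximizing $D$.

**Theorem 3.** *Use the hit score. For all $P,Q,g,D$ and all $\pi\in\Pi$,*

$$S(g,\pi)\ \ge\ \mathbb E_\nu D-\mathbb E_{X'\sim Q}\max_{z\in\mathcal Z(X')}D(z). \tag{3}$$

*At mutual best responses, $S(g,\pi)\ge\mathrm{TV}(\nu,\nu')$. If in addition $g$ is deterministic and rewrites are unrestricted, some consistent world attains this last bound.*

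A generator whose selections are never touched by the rewrite, such as one that signals through unedited punctuation, therefore gains nothing in CAR. Taking $Q$ to be the mixture of the other classes gives a guarantee for the multi-class game, for which [4, appendix A.4] had none. The guarantee concerns edited words, not mutual information.

## 4 Algorithm and Implementation

Rescale the score so that $r\in[0,1]$. Let $\mathcal H$ be a class of tests $\mathcal X\to\{0,1\}$ that is closed under complement and has VC dimension $v$. Write

$$\mathrm{dist}_{\mathcal H}(Q,Q')=\max_{h\in\mathcal H}\,(\mathbb E_Qh-\mathbb E_{Q'}h).$$

Given $\Lambda\ge1$ and $\varepsilon,\delta\in(0,1)$, set

$$T=\lceil32\Lambda^2\varepsilon^{-2}\log\Gamma\rceil,\qquad \eta=\Lambda^{-1}\sqrt{2\log\Gamma/T},\qquad M=\lceil c\,\Lambda^2\varepsilon^{-2}(v+\log(T/\delta))\rceil,$$

where $c$ is a large absolute constant.

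**Training:** In round $j=1,\dots,T$, the players move in turn.

1. The counterfactual generator uses the distribution on $\mathcal E(x)$ given by
$$e_j(y\mid x)\ \propto\ \exp\Big(-\eta\sum_{i<j}\big[r(g_i,x,y)-\Lambda h_i(y)\big]\Big).$$
2. The factual generator $g_j(x)$ selects a $z\in\mathcal Z(x)$ maximizing $\sum_ye_j(y\mid x)\,r(z,x,y)$, with a fixed rule for ties.
3. The discriminator draws $M$ fresh documents from each class and rewrites those from $P$ using $e_j$. It chooses $h_j\in\mathcal H$ of least training error, with label 1 for real rival documents and label 0 for rewrites.

**Inference:** The output $\bar g$ runs $g_j$ for a uniformly random $j$. Let $\bar d=\frac\Lambda T\sum_jh_j$. The certificate $\hat b$ is the empirical value of $C(\bar g,\bar d)$ on $M$ further documents per class, minus $\varepsilon/4$.

Only the tests $h_j$ are stored. Replaying steps 1 and 2 on a document takes $O(T|\mathcal E(x)||\mathcal Z(x)|)$ evaluations of scores and tests. This is polynomial when the numbers of edits and segments are bounded.

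Let $\pi_j$ be the world in which $X\sim P$ is rewritten by $e_j$, and let $Q_j$ be its second marginal.

**Theorem 4.** *With probability at least $1-\delta$, we have $S(\bar g,\pi)\ge\hat b$ for all $\pi\in\Pi$, and some $j$ satisfies*

$$S^*(\pi_j)+\Lambda\,\mathrm{dist}_{\mathcal H}(Q,Q_j)\le\hat b+\varepsilon. \tag{4}$$

So the algorithm also explains why it cannot promise more. For large $\Lambda$, it exhibits a world that the tests can barely distinguish from the data, and in which even annotations would not achieve more than $\hat b+\varepsilon$.

## 5 Case Studies

### 5.1 Weakly Dependent Text

Consider sequences of length $n$ over $N\ge2$ words. Call a distribution *$(\ell,\varepsilon)$-mixing* if, for every $i$, the joint law of $(X_{\le i},X_{>i+\ell})$ is within $\varepsilon$ in total variation of the product of its marginals. For a fixed irreducible aperiodic Markov chain, $\ell=O(\log(1/\varepsilon))$ suffices.

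**Theorem 5.** *Use the score (1), with all rationales and rewrites admissible. Suppose $P$ and $Q$ are $(\ell,\varepsilon)$-mixing with $\ell\ge1$, and let $w=\lceil\ell/\varepsilon\rceil$. From $\mathrm{poly}(N^w,1/\varepsilon)\log(2n/\delta)$ labeled documents, one can compute a generator and a certificate that, with probability at least $1-\delta$, is valid and at least $V-7\varepsilon$. The computation takes $n\cdot\mathrm{poly}(N^w,1/\varepsilon,\log(2n/\delta))$ real operations and no oracle.*

### 5.2 When Labels Replace Annotations

**Theorem 6.** *Let all subsets of a document be admissible rationales, and let $\pi$ be the true world.*

**(1)** *Use the score (1) with $\lambda_2=0$. Suppose there are a latent context $\theta$, rates $\alpha_i(\theta)$ and a map $\hat\theta$ on documents such that:*

- *given $(X,\theta)$, each token $i\in X$ is removed with probability $\alpha_i(\theta)$;*
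- *tokens with $\alpha_i(\theta)>0$ are never inserted;*
- *with probability at least $1-\zeta$, $\hat\theta(y)=\theta$ for all $y\in\mathcal E(X)\cup\{X\}$.*

*Then $V\ge S^*(\pi)-2\zeta$.*

**(2)** *Use the exact match score, and let $\mathcal E(x)$ consist of the subsets of $x$. Suppose $X=X'\cup A$, where $A$ is independent of $X'$ and contains each token $i$ independently with probability $a_i<1$. Then*

$$V\ge\exp\big(-H(X\setminus X'\mid X)\big).$$

Part (1) allows any dependence among words, and lets a topic decide which words carry the opinion. Part (2) allows any background text $X'$. It says that if the document nearly determines its annotation, labels suffice to recover that annotation.

### 5.3 Comparison with CAR

Let $G_k$ be the largest value of the right-hand side of (3) when rationales have at most $k$ tokens. This is the most that CAR certifies through theorem 3.

**Proposition 7.** *Use the hit score and rationales of at most $k$ tokens.*

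**(1)** *There is a two-topic model on $n+1$ binary positions for which $G_k\le2kn^{-1/3}$, while $V\ge1-2e^{-n^{1/3}/8}$ under any edit limit $1\le K\le n^{2/3}/4$.*

**(2)** *With unrestricted rewrites and fixed $k$, there are models on $n$ binary positions for which $G_k\to0$ as $n\to\infty$, while $V\ge1-0.9^k$.*

## 6 Conclusion

For edit-based annotations, an adversarial game captures everything that labels can certify without assumptions on the text distribution. Three limitations remain.

First, rewrites must be distributed like the rival class, which can fail when other aspects of a review are correlated with the label. If their true law is $\tilde Q$, the bound of theorem 1 drops by $\mathbb E_Qd-\mathbb E_{\tilde Q}d$. For the learned discriminator this is at most $\Lambda\,\mathrm{dist}_{\mathcal H}(Q,\tilde Q)$. Second, the general algorithm needs an empirical risk minimizer and enumerates the admissible sets. Third, our guarantees concern documents of the class being explained. With only two classes, they do not cover CAR's counterfactual rationales.

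## A Proofs

### A.1 Proof of Theorem 1

Whenever $y\in\mathcal E(x)$, we have $r(g,x,y)\ge\phi_{g,d}(x)+d(y)$. Taking expectations under $\pi$ gives $S(g,\pi)\ge C(g,d)$. The same inequality gives the sensitivity bound in section 6. Each $\phi_{g,d}(x)$ is a minimum of affine functions of $(g,d)$, so $C$ is concave.

For fixed $g$, $\min_{\pi\in\Pi}S(g,\pi)$ is a feasible, bounded linear program. Its dual maximizes $\mathbb E_Pu+\mathbb E_Qd$ subject to $u(x)+d(y)\le r(g,x,y)$ for $y\in\mathcal E(x)$. The best $u$ is $\phi_{g,d}$, so

$$\min_{\pi\in\Pi}S(g,\pi)=\max_dC(g,d).$$

Maximizing over $g$ gives the first equality. The second is the minimax theorem for the bilinear function $S$. □

### A.2 Proof of Theorem 4

Fix $x$. The distributions $e_j(\cdot\mid x)$ are exponential weights on at most $\Gamma$ actions. The losses $r(g_j,x,y)-\Lambda h_j(y)$ lie in an interval of length $2\Lambda$. For every such loss sequence, our choice of $\eta$ gives average regret at most $\Lambda\sqrt{2\log\Gamma/T}\le\varepsilon/4$ [3, theorem 2.2]. That is,

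$$\phi_{\bar g,\bar d}(x)\ge\frac1T\sum_j\sum_ye_j(y\mid x)\big[r(g_j,x,y)-\Lambda h_j(y)\big]-\frac\varepsilon4 .$$

Average over $x\sim P$ and add $\mathbb E_Q\bar d$. Step 2 ensures that $S(g_j,\pi_j)=S^*(\pi_j)$, so

$$C(\bar g,\bar d)\ge\frac1T\sum_j\Big[S^*(\pi_j)+\Lambda\big(\mathbb E_Qh_j-\mathbb E_{Q_j}h_j\big)\Big]-\frac\varepsilon4. \tag{5}$$

Given the earlier rounds, round $j$ sees i.i.d. samples from $Q$ and $Q_j$. By the VC uniform convergence theorem, with probability at least $1-\delta/2$, all empirical means of tests in all rounds are accurate to $\varepsilon/(16\Lambda)$. Minimizing training error maximizes the difference of the two empirical means. Hence

$$\mathbb E_Qh_j-\mathbb E_{Q_j}h_j\ge\mathrm{dist}_{\mathcal H}(Q,Q_j)-\frac{\varepsilon}{4\Lambda}.$$

By (5), the left side of (4) is then at most $C(\bar g,\bar d)+\varepsilon/2$ for some $j$.

Finally, $\phi_{\bar g,\bar d}(x)+\bar d(y)\in[-\Lambda,1+\Lambda]$. Hoeffding's inequality for the last batch gives

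$$\hat b\le C(\bar g,\bar d)\le\hat b+\varepsilon/2$$

with probability at least $1-\delta/2$. The left inequality and theorem 1 give validity. The right inequality gives (4). □

### A.3 Proof of Theorem 2

Call a world *null* if $S^*(\pi)\le b$. In a null world, $B>b$ implies $B>S(\hat g,\pi)$. Therefore

$$\Pr[B>b]\le\tfrac13\ \text{ in every null world},\qquad \Pr[B>b]\ge\tfrac23\ \text{ at }(P,Q). \tag{6}$$

For part (1), we first replace the certifier by an additive statistic with small variance. We then show that a strategy in the game dominates this statistic.

**Lemma 2.1.** *Suppose a null world exists. Then there is a function $F(x,y)=\frac12(f_0(x)+f_1(y))$ with $|F|\le1$ such that $\mathbb E_\pi F\le0$ in every null world, and*

$$\gamma:=\mathbb E_{P\times Q}F\ge\frac1{72m},\qquad \mathbb E_{P\times Q}F^2\le2\gamma .$$

*Proof.* Represent a pair $(P',Q')$ by the probability vector $\frac12(P'\oplus Q')$ on two disjoint copies of $\mathcal X$. Let $\mu$ represent $(P,Q)$, and let $\mathcal N$ be the set of vectors representing the marginals of null worlds. Since $S^*$ is convex and continuous, $\mathcal N$ is convex and compact. Choose $\mu'\in\mathcal N$, representing $(P',Q')$, to minimize

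$$\Delta=\sum\frac{(\mu-\mu')^2}{\mu+\mu'}=2-4\sum\frac{\mu\mu'}{\mu+\mu'},$$

with the convention $0/0=0$.

We first bound $\Delta$ from below. The squared Hellinger distance $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is subadditive over products and is at least $\mathrm{TV}^2$. Also $\mathsf h^2(\mu,\mu')\le\Delta$, term by term. By (6), the laws of the two data sets are at total variation distance at least $1/3$. So

$$\tfrac19\le m\big(\mathsf h^2(P,P')+\mathsf h^2(Q,Q')\big)=2m\,\mathsf h^2(\mu,\mu')\le2m\Delta .$$

Next put $\sigma=\mu+\mu'$ and $a=\mu/\sigma$, with $a=0$ where $\mu=0$. The gradient of $\sum\mu\mu'/(\mu+\mu')$ with respect to $\mu'$ is $a^2$. First-order optimality on the convex set $\mathcal N$ shows that

$$f=a^2-\mathbb E_{\mu'}a^2$$

has nonpositive mean under every member of $\mathcal N$. Clearly $|f|\le1$.

We have $\mu-\mu'=\sigma(2a-1)$, which sums to zero, and $\Delta=\sum\sigma(2a-1)^2$. Hence

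$$\gamma:=\mathbb E_\mu f=\sum\sigma(2a-1)\big(a^2-\tfrac14\big)=\sum\sigma(2a-1)^2\,\frac{2a+1}4\ \ge\ \frac\Delta4\ \ge\ \frac1{72m}.$$

Since $(2a+1)/4\le3/4$,

$$\mathrm{Var}_\mu f\le\sum\sigma\big(a^2-\tfrac14\big)^2=\sum\sigma(2a-1)^2\Big(\frac{2a+1}4\Big)^2\le\tfrac34\gamma .$$

As $\gamma\le1$, this gives $\mathbb E_\mu f^2\le2\gamma$. Let $f_0$ and $f_1$ be the restrictions of $f$ to the two copies of $\mathcal X$. Then $\mathbb E_{P\times Q}F=\gamma$, and convexity gives $\mathbb E_{P\times Q}F^2\le\mathbb E_\mu f^2$. □

**Lemma 2.2.** *For this $F$, there are $g$, $d$ and $\lambda>0$ such that, for all $x,y\in\mathcal X$,*

$$\lambda\big(\phi_{g,d}(x)+d(y)-b\big)\ge F(x,y).$$

*Proof.* Maximize $\mathbb E_\pi F$ over worlds $\pi$ and numbers $t(x)$, subject to

$$t(x)\ge\sum_y\pi(x,y)\,r(z,x,y)\quad\text{for all }x\text{ and }z\in\mathcal Z(x),\qquad\sum_xt(x)\le b .$$

The feasible worlds are exactly the null ones. So this linear program is feasible and has value at most zero. Let $\lambda\ge0$ be an optimal multiplier for its last constraint. Then every world satisfies

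$$\mathbb E_\pi F\le\lambda\,(S^*(\pi)-b).$$

A consistent world has $\mathbb E_\pi F=\gamma>0$, so $\lambda>0$. By the minimax theorem, a single generator $g$ satisfies $\mathbb E_\pi F\le\lambda(S(g,\pi)-b)$ in every world. Applying this to point masses gives

$$\tfrac12f_0(x)+\tfrac12f_1(y)\le\lambda\,(r(g,x,y)-b)\qquad\text{for all }y\in\mathcal E(x).$$

Set $d=f_1/(2\lambda)$. Then $\phi_{g,d}(x)\ge b+f_0(x)/(2\lambda)$ for all $x$. Adding $d(y)$ for an arbitrary $y$ proves the claim. □

*Proof of part (1).* Suppose first that a null world exists. Take $g,d,\lambda$ from lemma 2.2 and let $\kappa=\lambda/4$, so that $W\ge1+F/4>0$. For $|u|\le1/4$ we have $1/(1+u)\le1-u+\frac43u^2$. Lemma 2.1 gives

$$\mathbb E_{P\times Q}[1/W]\le1-\frac\gamma4+\frac\gamma6\le1-\frac1{864m}.$$

By Markov's inequality applied to $\prod_i1/W(X_i,X_i')$, the declaration fails with probability at most $\delta^{-1}e^{-M/(864m)}\le\delta$.

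If no null world exists, compactness and the minimax theorem give a $g$ with $S(g,\pi)>b$ in every world. Then $\phi_{g,0}(x)>b$ for all $x$. Take $d=0$ and $\kappa$ so large that $W\ge e$. The declaration is then always made.

In either case, consider any world with $S(g,\pi)\le b$. By theorem 1, $W$ has mean at most 1 under the product of that world's marginals. Markov's inequality bounds the probability of a declaration by $\delta$. □

*Proof of part (2).* Allow constants as circuit inputs. The class $\mathcal H$ has $2^{O(s\log s)}$ members, so $v=O(s\log s)$. This gives the stated costs. Also $b<1$, since otherwise the true world would be null, contradicting (6).

Work on the event of theorem 4, and suppose that $\hat b\le b-\varepsilon$. Both terms on the left of (4) are nonnegative. So the world $\pi_j$ in (4) is null, and

$$\mathrm{dist}_{\mathcal H}(Q,Q_j)\le\frac b\Lambda<\frac1{3m}. \tag{7}$$

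Its marginals are $(P,Q_j)$. By (6), replacing the $m$ samples from $Q$ by samples from $Q_j$ lowers the circuit's acceptance probability by at least $1/3$. Replace them one at a time. Some single replacement lowers it by at least $1/(3m)$. By averaging, we can fix all other documents and all random bits while preserving this gap. What remains is a test $h\in\mathcal H$ with $\mathbb E_Qh-\mathbb E_{Q_j}h\ge1/(3m)$, which contradicts (7). □

### A.4 Proof of Theorem 3

Let $Z$ be the factual rationale. If $Z\subseteq X'$, then $Z\in\mathcal Z(X')$. Therefore

$$\mathbb 1[Z\not\subseteq X']\ge D(Z)-\max_{z\in\mathcal Z(X')}D(z),$$

and taking expectations proves (3).

At mutual best responses, let $\mathcal A=\{z:D(z)>\rho\}$. On the supports of $\nu$ and $\nu'$, this is the set where $\nu>\nu'$. A rationale that maximizes $D$ also maximizes $\mathbb 1_{\mathcal A}$. Applying (3) to $\mathbb 1_{\mathcal A}$ gives

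$$S(g,\pi)\ge\nu(\mathcal A)-\nu'(\mathcal A)=\mathrm{TV}(\nu,\nu').$$

For equality, couple $Z\sim\nu$ and $Z'\sim\nu'$ so that they differ with probability $\mathrm{TV}(\nu,\nu')$. Draw $X$ from $P$ conditioned on $g(X)=Z$. Draw $X'$ from $Q$ conditioned on its counterfactual rationale being $Z'$. This world is consistent, and $Z=Z'$ implies $g(X)\subseteq X'$. □

### A.5 Proof of Theorem 5

Divide the positions into alternating blocks of length $w$ and gaps of length $\ell$, starting with a block and truncating at the end. Every gap follows a full block, so the gaps contain at most $\varepsilon n$ positions. Let $P^{(u)}$ and $Q^{(u)}$ be the laws of block $u$, and let $w_u$ be its length. Let $V_u$ be the value of its game, using the score (1) without the factor $1/n$.

**Upper bound on $V$:** Draw $X\sim P$. Rewrite each block separately according to its minimizing world from theorem 1, and leave the gaps unchanged. Call the result $\tilde X$. Restricting a rationale to the blocks creates at most one new segment per gap. So the law of $(X,\tilde X)$ has

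$$S^*\le\frac1n\sum_uV_u+\varepsilon .$$

We now correct the law of $\tilde X$, using the coupling of [2]. Generate the blocks of $X$ in order. Maximally couple the conditional law of block $u$, given the earlier blocks, with a draw $U_u\sim P^{(u)}$. The $U_u$ are independent. By mixing, each differs from the corresponding block of $X$ with probability at most $\varepsilon$.

Rewrite the $U_u$ by the same rules, reusing the rewrite of $X$ wherever the blocks agree. The result $\tilde U$ has law $\prod_uQ^{(u)}$. The same sequential coupling connects this product law to $Q$. Gluing the two couplings along $\tilde U$ gives $X'\sim Q$ whose blocks each differ from those of $\tilde X$ with probability at most $2\varepsilon$.

Counting the gaps, $X'$ and $\tilde X$ differ in at most $3\varepsilon n$ positions on average. Each position changes the score by at most $1/n$. The law of $(X,X')$ is consistent, so

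$$V\le\frac1n\sum_uV_u+4\varepsilon. \tag{8}$$

**Learning:** The score on block $u$ lies in $[-2w_u,w_u]$. Rescale it to $[0,1]$, and run section 4 with all Boolean tests on the block, $\Lambda=1$ and confidence parameter $\delta/n$. Then $v,\Gamma\le N^w$, and risk minimization is a majority vote for each block string. This gives the stated costs.

Here $\mathrm{dist}_{\mathcal H}=\mathrm{TV}$. The world in (4) can be made consistent by altering its rewrite with probability equal to that distance. So the left side of (4) is at least the rescaled value of the block. In the original units, the block certificate is therefore at least $V_u-3w_u\varepsilon$. By a union bound, all block certificates are valid and satisfy this bound with probability at least $1-\delta$.

Select the union of the block rationales. The blocks are not adjacent, so their scores add. The sum of the certificates, divided by $n$, is valid and is at least $\frac1n\sum_uV_u-3\varepsilon$. Combining this with (8) finishes the proof. □

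### A.6 Proof of Theorem 6

*Part (1).* Let $L(\theta)=\{i:\alpha_i(\theta)>\lambda_1\}$. Even for a generator that sees $\theta$, the best rationale is $X\cap L(\theta)$. No token of $L(\theta)$ is inserted, so the score of this rationale is

$$\psi=\tfrac1n\big[(1-\lambda_1)\,|X\cap L(\theta)|-|X'\cap L(\theta)|\big]\le1,$$

and $\mathbb E\psi\ge S^*(\pi)$.

Take $g(x)=x\cap L(\hat\theta(x))$ and $d(y)=-|y\cap L(\hat\theta(y))|/n$. On the event in the third condition, every $y\in\mathcal E(X)$ satisfies

$$|g(X)\setminus y|+|y\cap L(\hat\theta(y))|\ge|g(X)|.$$

On that event, $\phi_{g,d}(X)+d(X')\ge\psi$.

Now modify $g$ to select the empty rationale wherever $\phi_{g,d}(x)<0$. Since $d\le0$, this makes $\phi_{g,d}$ nonnegative everywhere and decreases it nowhere. Off the event, we then have $\phi_{g,d}(X)+d(X')\ge-1\ge\psi-2$. Taking expectations gives $C(g,d)\ge S^*(\pi)-2\zeta$.

*Part (2).* We use the equalizer property of maximum entropy laws [8]. For $y\subseteq x$,

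$$\pi(x,y)=Q(y)\prod_{i\in x\setminus y}a_i\prod_{i\notin x}(1-a_i).$$

Let $\pi'\in\Pi$. A token with $a_i=0$ has the same frequency under $P$ and $Q$. Since $\pi'$ never inserts tokens, it never removes such a token. Hence $\pi'$ is supported within the support of $\pi$.

On that support, $\log\pi(y\mid x)$ is a function of $x$ plus a function of $y$, because

$$\sum_{i\in x\setminus y}\log a_i=\sum_{i\in x,\,a_i>0}\log a_i-\sum_{i\in y,\,a_i>0}\log a_i .$$

Its mean is therefore the same under $\pi'$ as under $\pi$, namely $-H(X\setminus X'\mid X)$. Let $g$ draw $y\sim\pi(\cdot\mid x)$ and select $x\setminus y$. By Jensen's inequality,

$$S(g,\pi')=\mathbb E_{\pi'}\,\pi(X'\mid X)\ge e^{-H(X\setminus X'\mid X)}. \qquad\square$$

### A.7 Proof of Proposition 7

*Part (1).* Let $\beta=n^{-1/3}$, and let the topic $\theta$ be uniform on $\{\pm1\}$. Given $\theta$, the context words $X_1,\dots,X_n\in\{\pm1\}$ are independent, each equal to $\theta$ with probability $(1+\beta)/2$. The opinion word $X_0$ equals $\theta$ under $P$ and $-\theta$ under $Q$. Flipping $X_0$ gives a consistent world.

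Let $g$ select the opinion word, and let $d(y)=\mathbb 1[y_0\ne\mathrm{sign}\sum_{i\ge1}y_i]$. By Hoeffding's inequality, $\theta\sum_{i\ge1}X_i>n^{2/3}/2\ge2K$ except with probability at most $\zeta=e^{-n^{1/3}/8}$. On this event, every admissible rewrite that keeps $X_0$ has $d=0$, so $\phi_{g,d}(X)\ge0$. Always $\phi_{g,d}\ge-1$, and $\mathbb E_Qd\ge1-\zeta$. Thus $C(g,d)\ge1-2\zeta$.

For the bound on $G_k$, couple $P$ and $Q$ differently. Keep $X_0$, and independently flip each context word equal to $\theta$ with probability $2\beta/(1+\beta)$. This reverses the topic and produces law $Q$. Any rationale of $k$ tokens is altered with probability at most $2\beta k$. The proof of (3) applies to every coupling, admissible or not, so $G_k\le2\beta k$.

*Part (2).* Choose a random binary linear code $\mathcal C'$ of dimension $\lfloor n/2\rfloor+1$ and a random subcode $\mathcal C$ of codimension one. There are at most $2^{0.47n}$ vectors of weight at most $n/10$. By a union bound, for large $n$ there is a choice in which neither $\mathcal C'$ nor the dual of $\mathcal C$ contains a nonzero such vector.

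Let $P$ be uniform on $\mathcal C$ and $Q$ uniform on $\mathcal C'\setminus\mathcal C$. Documents from different classes differ in more than $n/10$ positions. Selecting $k$ independent random positions therefore gives $V\ge1-0.9^k$.

Both $P$ and $Q$ are $\lfloor n/10\rfloor$-wise independent with unbiased bits. Every upper level set of $x\mapsto\max_{z\in\mathcal Z(x)}D(z)$ is a DNF with at most $J=(2n+1)^k$ terms. Bazzi's theorem [1] states that $O(\log^2(J/\xi))$-wise independence determines the acceptance probability of a $J$-term DNF to within $\xi$ of its value under the uniform distribution. Integrating over levels, the means of this maximum under $P$ and $Q$ differ by $o(1)$, uniformly in $D$. Their difference bounds the right side of (3), so $G_k\to0$. □
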